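\documentclass{svmult}
\usepackage{amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\V{\mathcal{V}}
\def\xx{\mathbf{x}}
\def\yy{\mathbf{y}}
\def\pp{\mathbf{p}}
\def\TH{\textup{TH}}
\def\conv{\textup{conv}}
\def\ve{\varepsilon}
\def\fa{\mathfrak{a}}
\def\fc{\mathfrak{c}}
\def\fm{\mathfrak{m}}

\begin{document}

\title*{Rates of Convergence of Theta Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The theta bodies of an ideal with a compact real variety converge to the convex hull of the variety. We show that in each direction the error is either exponentially small in the level $k$ or bounded below by a power of $1/k$. The same gap holds for the sums of squares bounds on the minimum of any polynomial. Exponential convergence occurs exactly when the polynomial minus its minimum is, locally on the real variety, a sum of squares of analytic functions. Nothing is assumed about the dimension, the singularities or the set of minimizers. For real curves we also find the order of the Hausdorff distance from the $k$-th theta body to the convex hull: it is eventually zero, or $e^{-\Theta(k)}$, or $\Theta(k^{-\alpha})$ for a rational $\alpha\geq 2$. The gap theorem extends to Lasserre's hierarchy.
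\end{abstract}

\section{Introduction}

Semidefinite hierarchies are the standard way to approximate the convex hull of an algebraic set, and their usefulness depends on how fast they converge. In this article we show that there is a gap in the possible rates, and that a local property of the problem decides on which side of the gap it falls.

Let $I\subseteq\RR[\xx]=\RR[x_1,\ldots,x_n]$ be an ideal whose real variety $V=\V_\RR(I)$ is compact and nonempty. Write $\Sigma_k$ for the polynomials that are congruent modulo $I$ to a sum of squares (\emph{sos}) of polynomials of degree at most $k$. The \emph{theta body} $\TH_k(I)$ of \cite{GPT} is the set on which all linear members of $\Sigma_k$ are nonnegative. Let $d_k(I)$ be its Hausdorff distance from $\conv(V)$. For a polynomial $f$ with minimum $f^*$ on $V$, the error at level $k$ is
$$\ve_k(f):=\inf\{\ve\,:\,f-f^*+\ve\in\Sigma_k\}.$$
For linear $f$ this measures how far $\TH_k(I)$ extends beyond $\conv(V)$ in one direction.

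Gouveia and Thomas \cite{GT} deduce from Schm\"udgen's theorem \cite{Schm} that the theta bodies converge. They show, following \cite{GN}, that certain singular points prevent finite convergence, and they leave a fuller understanding of convergence open. Our main result, Theorem~\ref{thm:gap}, says that for every $I$ and every $f$ there are $c,C>0$ such that
$$\textrm{either}\quad \ve_k(f)\leq e^{-ck}\ \textrm{ for all large }k,\quad\textrm{or}\quad k^{-C}\leq\ve_k(f)\leq k^{-c}\ \textrm{ for all large }k.$$
The first case holds if and only if, near each point of $V$, the function $f-f^*$ agrees on $V$ with a sum of squares of real analytic functions.

Earlier results on rates mostly concern the worst case or particular examples. Polynomial upper bounds were proved in \cite{Schw,BM}. The recent paper \cite{Opt} obtains $O(k^{-4})$ under a constraint qualification, along with worst case lower bounds, and \cite{Avg} shows that the average error on the sphere does not decay superpolynomially. Stengle \cite{Ste} and Baldi and Slot \cite{BS} prove polynomial lower bounds for specific problems. On the fast side, finite convergence is known under second order conditions \cite{Nie}, and Scheiderer \cite{Sch03} characterizes when $f-f^*$ is sos if there are finitely many minimizers. We know of no earlier result that excludes intermediate rates or characterizes exponential convergence.

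In Section 2 we prove the gap theorem. We then show that for a real radical ideal and finitely many minimizers there are exactly three rates: finite, exponential and polynomial.

Section 3 treats curves with arbitrary singularities. Here we compare $\Sigma_k$ with a semialgebraic condition whose size does not depend on $k$. This gives an exact power law, both for $\ve_k(f)$ and for $d_k(I)$.

The last section contains examples, including one with error of order $k^{-56/3}$, and carries the gap theorem over to Lasserre's hierarchy \cite{Las}.

Several ingredients come from elsewhere. The use of Markov inequalities for lower bounds goes back to \cite{Ste}, see also \cite{BS}. Bach and Rudi \cite{BR} obtain fast convergence at a nondegenerate minimizer by truncating a nonpolynomial sos decomposition. The treatment of the real radical in Proposition~\ref{prop:fast} is a local form of a lemma in \cite[Sect.~2.2]{GT}, and infinite sums of squares of analytic functions are compared with finite ones in \cite{ABFR}. Section 3 relies on Scheiderer's degree bounds for smooth curves \cite{Sch18}.

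\section{Rates of convergence for polynomial ideals}

The letters $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line. We write $a\asymp b$ if $cb\leq a\leq Cb$. For a vector $G=(G_i)$ of functions, $G\cdot G=\sum G_i^2$ and $|G|$ is the Hermitian norm of its value.

By Schm\"udgen's theorem, for large $k$ the constant $1$ is interior to the cone of linear polynomials in $\Sigma_k$. By separation, a linear polynomial that is nonnegative on $\TH_k(I)$ lies in the closure of this cone. Hence, for large $k$,
\begin{equation}\label{eq:support}
\ve_k(f)=f^*-\min_{\TH_k(I)}f\ \textrm{ for linear } f,\qquad d_k(I)=\sup_{|\mathbf{a}|=1}\ve_k(\mathbf{a}\cdot\xx).
\end{equation}
Schweighofer \cite{Schw} proved that $\ve_k(f)=O(k^{-c})$, uniformly on bounded sets of polynomials of bounded degree. In particular $d_k(I)=O(k^{-c})$.

Let $\RR\{\xx-\pp\}$ be the ring of convergent power series at $\pp$, with maximal ideal $\fm$. Let $\fa_\pp$ be the ideal of series that vanish on $V$ near $\pp$.

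\begin{definition}
A polynomial is \emph{locally sos on} $V$ if for every $\pp\in V$ it is a sum of squares in $\RR\{\xx-\pp\}/\fa_\pp$.
\end{definition}

\subsection{General ideals}

We begin by turning local analytic identities into global algebraic ones.

\begin{proposition}\label{prop:fast}
If $f-f^*$ is locally sos on $V$, then $\ve_k(f)=O(e^{-ck})$.
\end{proposition}

\begin{proof}
Assume $f^*=0$. After scaling, Schm\"udgen's theorem lets us assume that all $1-x_i^2$ are sos mod $I$. Let $h_1,\ldots,h_r$ generate $I$. For a series $g=\sum g_\beta(\xx-\yy)^\beta$ put $\|g\|_{\yy,\rho}=\sum|g_\beta|\rho^{|\beta|}$. This norm is submultiplicative.

We claim that there are $\rho\in(0,1]$ and $a\geq1$ such that for all $\yy\in[-2,2]^n$ and $0<\ve\leq 1$ there are series at $\yy$ with
\begin{equation}\label{eq:local}
f+\ve=\sum_i G_i^2+\sum_j H_jh_j,\qquad \sum_i\|G_i\|_{\yy,\rho}^2+\sum_j\|H_j\|_{\yy,\rho}\leq C\ve^{-a}.
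\end{equation}
Since $\|g\|_{\yy',\rho/2}\leq\|g\|_{\yy,\rho}$ when $|\yy'-\yy|_\infty\leq\rho/2$, compactness reduces the claim to a single $\yy$. If $\yy\notin V$, some $h_j$ is invertible at $\yy$ and no squares are needed. If $\yy\in V$, write $f=\sum g_i^2+\varphi$ with $\varphi\in\fa_\yy$. The real analytic Nullstellensatz \cite{Ris} says that $\fa_\yy$ is the real radical of $I\,\RR\{\xx-\yy\}$. So $-\varphi^{2m}$ is sos modulo the latter ideal for some $m\geq1$. The positive polynomial $1+z+z^{2m}$ can be written as $q_1(z)^2+q_2(z)^2$, and then
$$\varphi+\ve=\ve\, q_1(\varphi/\ve)^2+\ve\, q_2(\varphi/\ve)^2+\ve^{1-2m}(-\varphi^{2m}).$$
This gives (\ref{eq:local}) with a radius that does not depend on $\ve$.

Fix a large integer $l$, and write $g\preceq g'$ if $g'-g\in\Sigma_{O(l)}$. This relation is preserved by multiplication with sums of squares of degree $O(l)$. By the Markov--Luk\'acs theorem, it holds for any inequality of degree $O(l)$ in one variable $x_i$ that is valid on $[-1,1]$.

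Truncate the $G_i$ and $H_j$ in (\ref{eq:local}) at degree $l$. Put $\theta=\rho/2$ and $\mathbf{z}=(\xx-\yy)/\theta$. The resulting error is a polynomial $\sum r_\beta\mathbf{z}^\beta$ with $l<|\beta|\leq 3l$ and $|r_\beta|\leq C\ve^{-a}2^{-|\beta|}$. As $1\pm2\mathbf{z}^\beta+\mathbf{z}^{2\beta}$ is a square, for every $\yy\in[-2,2]^n$ we get
\begin{equation}\label{eq:trunc}
0\preceq f+\ve+C\ve^{-a}\sum_{l<|\beta|\leq 3l}2^{-|\beta|}(1+\mathbf{z}^{2\beta}).
\end{equation}

We now average over $\yy$. Let $\nu=\lceil 14l/\theta^2\rceil$, and let $K(s)$ be the multiple of $(1-s^2/9)^{2\nu}$ with integral one over $[-3,3]$. For $1\leq b\leq 3l$,
$$\int_{-3}^3K(s)s^{2b}\,ds=9^b\prod_{i=0}^{b-1}\frac{i+1/2}{2\nu+i+3/2}\leq\Big(\frac{9b}{2\nu}\Big)^b\leq\theta^{2b}.$$
The polynomials $\mu_b(t)=\int_{-2}^2K(t-y)((t-y)/\theta)^{2b}dy$ are nonnegative on $\RR$, hence sos. On $[-1,1]$ they satisfy $\mu_b\leq1$ for $0\leq b\leq3l$. Also $0\leq1-\mu_0\leq\eta:=4^{-l}$ there, since the mass of $K$ on $1\leq|s|\leq3$ is at most $\theta^{2l}$. Put $\mu_\beta=\prod_i\mu_{\beta_i}(x_i)$. The identity
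\begin{equation}\label{eq:tele}
1-\mu_\beta=\sum_i(1-\mu_{\beta_i}(x_i))\prod_{j<i}\mu_{\beta_j}(x_j)
\end{equation}
shows that $\mu_\beta\preceq1$, and the same holds for the partial products.

Multiply (\ref{eq:trunc}) by the square $\prod_iK(x_i-y_i)$ and integrate over $\yy\in[-2,2]^n$. The integrand is continuous with values in a finite dimensional convex cone, so the integral lies in that cone. Therefore
$$0\preceq\mu_{\mathbf 0}\,(f+\ve)+C\ve^{-a}l^n2^{-l}.$$
It remains to remove the factor $\mu_{\mathbf 0}$. Since $(f+\ve)^2\preceq C$,
$$2(1-\mu_0(x_i))(f+\ve)\succeq-\eta(f+\ve)^2-\eta^{-1}(1-\mu_0(x_i))^2\succeq-C\eta .$$
By (\ref{eq:tele}) this gives $(1-\mu_{\mathbf 0})(f+\ve)\succeq-C\eta$. Taking $\ve=2^{-l/(2a)}$ we obtain $f+Ce^{-cl}\in\Sigma_{Cl}$.
\end{proof}

For the converse we first show that the failure to be locally sos can always be seen on a finite jet. The difficulty is that the number of squares is not bounded in advance.

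\begin{lemma}\label{lem:closed}
Let $\fa$ be any ideal of $\RR\{\xx\}$. If $f\in\RR\{\xx\}$ is sos modulo $\fa+\fm^N$ for every $N$, then $f$ is sos modulo $\fa$.
\end{lemma}

\begin{proof}
Let $a_1,\ldots,a_t$ generate $\fa$. For each $N$ there are series $H_j$ and a positive semidefinite matrix $Q$, indexed by the monomials and with finite support, such that
\begin{equation}\label{eq:gram}
f=\sum_{\beta,\gamma} Q_{\beta\gamma}\xx^{\beta+\gamma}+\sum_j H_ja_j
\end{equation}
holds modulo $\fm^N$. Let $\RR^*$ be an ultrapower of $\RR$ along a nonprincipal ultrafilter on the indices $N$. It is a real closed field. Each coefficient of (\ref{eq:gram}) involves finitely many unknowns. So we obtain an exact identity (\ref{eq:gram}) in $\RR^*[[\xx]]$, with an infinite matrix $Q$ whose finite principal submatrices are positive semidefinite.

Order the monomials by degree. Cholesky elimination then writes the first sum in (\ref{eq:gram}) as $\sigma=\sum_{i\geq1}G_i^2$, where $G_i\in\RR^*[[\xx]]$ and the order of $G_i$ tends to infinity. The ring $\RR^*[[\xx]]$ is Noetherian, so the ideal of all $G_i$ is generated by the entries of $G=(G_1,\ldots,G_r)^T$ for some $r$. By the Artin--Rees lemma, $G_i=b_i^TG$ for vectors $b_i$ whose orders tend to infinity. Thus
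$$\sigma=G^T\Big(\textup{Id}+\sum_{i>r}b_ib_i^T\Big)G.$$
The matrix in the middle has a positive definite constant term, so it equals $B^TB$ for an $r\times r$ matrix $B$ over $\RR^*[[\xx]]$. Hence $\sigma$ is a sum of $r$ squares.

Now consider the equation $f=Y_1^2+\cdots+Y_r^2+\sum Z_ja_j$ for this fixed $r$. Modulo $\fm^N$ it is a finite system of real polynomial equations. This system is solvable over $\RR^*$, and therefore over $\RR$. A polynomial equation over $\RR[[\xx]]$ that is solvable modulo every $\fm^N$ has a formal solution \cite{PfPo}. If its coefficients converge, it then has a convergent solution \cite{Art}.
\end{proof}

Next we bound the jets of a polynomial by its size on $V$. We use the Bernstein--Walsh inequality for algebraic sets.

\begin{theorem}[Sadullaev \cite{Sad}]\label{thm:BW}
Let $X\subseteq\CC^n$ be an irreducible algebraic set, and let $E,\Omega\subseteq X$ be compact with $E$ not pluripolar in $X$. Then $\max_\Omega|g|\leq C^k\max_E|g|$ for all polynomials $g$ of degree at most $k$.
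\end{theorem}

The hypothesis holds if $E$ is an arc on a curve, or a real neighborhood of a nonsingular real point of a variety defined over $\RR$. Taking linear combinations with coefficients of norm one extends the inequality to vectors of polynomials. By a \emph{Nash arc} we mean an analytic semialgebraic map from an interval around $0$ to a real space.

\begin{lemma}\label{lem:bernstein}
Let $\gamma$ be a Nash arc, $e\geq0$, and $\rho>0$ small. Let $G$ be a vector of real polynomials of degree at most $k$, where $k\geq2/\rho$. If $|G(\gamma(t))|\leq(1+k|t|)^e$ on $[-\rho,\rho]$, then $|G(\gamma(t))|\leq C$ for all complex $t$ with $|t|\leq1/k$.
\end{lemma}

\begin{proof}
We may assume that $\gamma$ is not constant. It extends holomorphically to $|t|\leq\rho$, with values in an irreducible algebraic curve. The function $\log|G(\gamma(t))|-e\log|1-ikt|$ is subharmonic on the upper half disc. It is at most $C$ on the diameter, and at most $Ck$ on the semicircle by Theorem~\ref{thm:BW}. For $|t|\leq\rho/2$ the harmonic measure of the semicircle is at most $C\,\textup{Im}\,t$, so the function is at most $C+Ck\,\textup{Im}\,t$. The lower half disc follows by symmetry.
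\end{proof}

\begin{lemma}\label{lem:markov}
Fix $\pp\in V$, an integer $N$ and a norm on $\RR\{\xx-\pp\}/(\fa_\pp+\fm^N)$. The class of a polynomial $g$ of degree at most $k$ has norm at most $Ck^C\max_V|g|$.
\end{lemma}

\begin{proof}
Take $\pp=0$. Let $J_M\subseteq\RR[[\xx]]$ be the ideal of series $g$ such that $g\circ\gamma\equiv0$ mod $t^M$ for all Nash arcs $\gamma$ in $V$ with $\gamma(0)=0$. It contains $\fm^M$, so finitely many arcs suffice to define it.

Suppose $g\in\bigcap_MJ_M$, and let $g_j$ be its Taylor polynomial of degree $j\geq1$. Then $|g_j(\xx)|\leq|\xx|^j$ on $V$ near $0$. Otherwise curve selection \cite[Prop.~8.1.13]{BCR} gives an arc on which the opposite inequality holds for small $t>0$, whereas $g\circ\gamma=0$ forces $g_j\circ\gamma=O(|\gamma|^{j+1})$. So $g$ vanishes to infinite order on $V$ at $0$. By Malgrange's theorem \cite[Thm.~VI.3.5]{Mal}, the series with this property form the ideal $\fa_0\RR[[\xx]]$. Hence $\bigcap_MJ_M=\fa_0\RR[[\xx]]$.

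Chevalley's lemma on decreasing sequences of ideals in a complete local ring now gives $J_M\subseteq\fa_0\RR[[\xx]]+\fm^N$ for some $M$. Thus the class of a polynomial $g$ is a linear function of finitely many Taylor coefficients of the $g\circ\gamma$, all of order less than $M$. By Lemma~\ref{lem:bernstein} with $e=0$ and Cauchy's estimate, each of them is at most $Ck^M\max_V|g|$.
\end{proof}

\begin{lemma}\label{lem:jet}
Let $f^*=0$, and let $J\supseteq I$ be an ideal of finite codimension such that $f$ is not sos mod $J$. Suppose the class in $\RR[\xx]/J$ of every $g$ of degree at most $k$ has norm at most $M_k\max_V|g|$, where $M_k\geq1$. Then $\ve_k(f)\geq cM_k^{-C}$.
\end{lemma}

\begin{proof}
Fix a basis of $\RR[\xx]/J$. The sums of squares in this algebra that have a Gram matrix of trace at most $R$ form a compact set that misses $f$. Its distance from $f$ is a positive, nonincreasing, semialgebraic function of $R\geq1$, so it is at least $cR^{-C}$.

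Suppose $f+\ve\equiv\sum g_i^2$ mod $I$, with $\deg g_i\leq k$ and $\ve\leq1$. Let $\lambda$ be a coordinate on $\RR[\xx]/J$. The hypothesis, applied to unit linear combinations of the $g_i$, gives $\sum_i\lambda(g_i)^2\leq CM_k^2\max_V(f+1)$. So the Gram matrix of the classes of the $g_i$ has trace at most $CM_k^2$, and $\ve\geq cM_k^{-C}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:gap}
Let $I$ be any ideal whose real variety $V$ is compact and nonempty, and let $f$ be any polynomial.
\begin{enumerate}
\item If $f-f^*$ is locally sos on $V$, then $\ve_k(f)\leq e^{-ck}$ for all large $k$.
\item Otherwise $k^{-C}\leq\ve_k(f)\leq k^{-c}$ for all large $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Proposition~\ref{prop:fast}, and the upper bound in the second is Schweighofer's. Suppose $f-f^*$ is not sos modulo $\fa_\pp$. By Lemma~\ref{lem:closed} it is not sos modulo $\fa_\pp+\fm^N$ for some $N$. Apply Lemma~\ref{lem:jet} to $J=\RR[\xx]\cap(\fa_\pp+\fm^N)$, with $M_k=Ck^C$ from Lemma~\ref{lem:markov}.
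\end{proof}

In particular, superpolynomial decay along any subsequence of levels forces exponential decay. The side of the gap depends only on the analytic germs of $V$ and $f$ at the minimizers, and not on the equations chosen for $V$.

The obstruction to finite convergence in \cite{GT,GN} uses the tangent space defined by the polynomials that vanish on $V$. If analytic germs are used instead, it becomes an obstruction to fast convergence.

\begin{corollary}
Let a linear polynomial $f$ attain its minimum on $V$ at $\pp$. If $\nabla f$ is not the gradient at $\pp$ of an element of $\fa_\pp$, then $d_k(I)=k^{-\Theta(1)}$.
\end{corollary}

\begin{proof}
If $f-f^*=\sum g_i^2+\varphi$ with $\varphi\in\fa_\pp$, then all $g_i(\pp)=0$ and $\nabla f=\nabla\varphi(\pp)$. So $f-f^*$ is not locally sos, and Theorem~\ref{thm:gap} and (\ref{eq:support}) give the lower bound.
\end{proof}

\subsection{Real radical ideals}

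Even when $I$ is real radical, $\fa_\pp$ can be larger than $I\,\RR\{\xx-\pp\}$, because the complex variety can have branches at $\pp$ with few real points. With finitely many minimizers, this is what separates exponential from finite convergence.

\begin{theorem}\label{thm:three}
Let $I$ be real radical with $V$ compact, and let $f$ have finitely many minimizers on $V$.
\begin{enumerate}
\item If $f-f^*$ is sos modulo $I\,\RR\{\xx-\pp\}$ at every minimizer $\pp$, then $\ve_k(f)=0$ for large $k$.
\item If this fails but $f-f^*$ is locally sos on $V$, then $\ve_k(f)=e^{-\Theta(k)}$.
\item If $f-f^*$ is not locally sos on $V$, then $\ve_k(f)=k^{-\Theta(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Scheiderer's local-global principle \cite[Cor.~3.17]{Sch03}: a nonnegative polynomial with finitely many zeros on a compact variety is sos if it is sos in the completed local ring at each zero. By Theorem~\ref{thm:gap}, only the lower bound in the second part remains.

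By Lemma~\ref{lem:closed} there are $\pp$ and $N$ such that $f-f^*$ is not sos modulo $J=I+\langle\xx-\pp\rangle^N$. Let $X=\V_\CC(I)$. Since $I$ is real radical, every component of $X$ is defined over $\RR$ and has a nonsingular real point. By Theorem~\ref{thm:BW}, a polynomial $g$ of degree at most $k$ is bounded by $C^k\max_V|g|$ on a fixed neighborhood of $\pp$ in $X$. A bounded holomorphic function on this neighborhood extends to a fixed small ball around $\pp$, with its bound multiplied by a constant \cite[Chap.~V]{GR}. As $I$ is radical, the extension of $g$ differs from $g$ by an element of $I\,\CC\{\xx-\pp\}$. Cauchy's estimates for the extension show that Lemma~\ref{lem:jet} applies with $M_k=C^k$.
\end{proof}

\section{Theta bodies of curves}

In this section $I$ is the ideal of a \emph{compact curve}. By this we mean that $I$ is real radical, $V$ is compact, and all components of $X=\V_\CC(I)$ have dimension one. To find $d_k(I)$ we need estimates that are sharp in $k$ and uniform in $f$.

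\subsection{A description of fixed size}

Let $A=\RR[\xx]/I$ and let $\tilde A$ be its normalization. This is the coordinate ring of a smooth curve $Y\subseteq\CC^{n'}$. The set $Y(\RR)$ is compact and meets each component of $Y$ in an infinite set. The points of $Y$ over a singular point of $X$ are its \emph{branches}. Since $\tilde A$ is a finite $A$-module, the degrees of an element of $A$ in the coordinates of $X$ and of $Y$ agree up to a constant factor. We will use the following result.

\begin{theorem}[{Scheiderer \cite[Cor.~4.4]{Sch18}}]\label{thm:smooth}
For every $j$ there is $j'$ such that each element of $\tilde A$ of degree at most $j$ that is nonnegative on $Y(\RR)$ is a sum of squares of elements of degree at most $j'$.
\end{theorem}

Choose $v\in\tilde A$ that vanishes to high order at the nonreal branches and satisfies $v_0\leq v\leq1$ on $Y(\RR)$, where $0<v_0<1$. Let $S$ be the finite set consisting of the real branches and the zeros of $v$. Let $\fc\subseteq\tilde A$ be the ideal of multiples of $v$ that vanish to order $N$ at the real points of $S$. We choose $v$ and $N\geq1$ so that $\fc\subseteq A$, which is possible because the conductor is supported on the branches.

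For $x\in Y(\RR)$ let $\delta(x)$ be the smaller of $1$ and the distance to $S\cap Y(\RR)$. Let $u$ be a small positive multiple of $v^2\prod_{s}\sum_i(x_i-s_i)^2$, the product being over the real $s\in S$. Then $u^N\in\fc^2$, and on $Y(\RR)$ we have $u\leq1$ and $u\asymp\delta^2$.

At $s\in S$, orthogonal projection to the tangent line gives an affine linear local coordinate $t$, real if $s$ is real. It satisfies $|t|\leq|x-s|$ everywhere, and $|x-s|\leq2|t|$ on $Y$ near $s$. Write $\Delta_s(r)$ for the small coordinate disc $|t|\leq r$.

Fix a finite dimensional space $W\subseteq A$ containing $1$. On a given component $Y_0$ of $Y$, let $\|f\|$ be the maximum of $|f|$ over $Y_0(\RR)$. Take a ball around $0$ with $Y(\RR)\cup S$ in its interior. If $f\in W$ is not zero on $Y_0$, let $Z$ be the multiset of its zeros on $Y_0$ in the ball of twice the radius. Then $Z$ has at most $e$ elements, with $e$ independent of $f$, and
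\begin{equation}\label{eq:product}
|f(x)|\asymp\|f\|\prod_{z\in Z}|x-z|
\end{equation}
on the part of $Y_0$ in the smaller ball, uniformly in $f$. This follows from Weierstrass preparation and compactness of the unit sphere of $W|_{Y_0}$. Finally, fix $M\geq2N+2e$ that exceeds all multiplicities of $\fc^2$. Below, $T$ is always larger than a fixed constant and $R\geq1$.

\begin{definition}
Let $f\in W$ be nonnegative on $Y(\RR)$. A $(T,R)$-\emph{certificate} for $f$ consists of vectors $G_s$ of holomorphic germs at the points $s\in S$, with $G_s\cdot G_s=f$, such that:
\begin{enumerate}
\item some vector with entries in $A$ is congruent to $G_s$ modulo $\fc^2$ at every $s$;
\item for real $s$, the vector $G_s$ is real for real $t$, is holomorphic on $\Delta_s(1/T)$, and satisfies $|G_s|^2\leq\kappa\max_{\Delta_s(1/T)}|f|$ there;
\item for nonreal $s$, the first $M$ Taylor coefficients of $G_s$ have norm at most $R\|f\|^{1/2}$, with $\|f\|$ taken on the component of $s$.
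\end{enumerate}
Here $\kappa$ is any fixed constant, on which later constants may depend.
\end{definition}

\begin{definition}
Fix a large integer $D$ and put $w=1+(T^2u)^N(1+T^2u)^D$. The set $L(T,R)$ consists of those $f\in W$, nonnegative on $Y(\RR)$, for which there are vectors $g',g''$ over $\tilde A$ of degree at most $D$ such that:
\begin{enumerate}
\item $g=g'+g''$ has entries in $A$, and $f-g\cdot g\in\fc^2$;
\item $|g'|^2\leq wf$ and $|g''|^2\leq Ru^{2N}f$ on $Y(\RR)$.
\end{enumerate}
\end{definition}

A common orthogonal transformation of $g'$ and $g''$ reduces their length to a number depending only on $D$. So the condition $f\in L(T,R)$ is semialgebraic in $(f,T,R)$. The next three lemmas compare both notions with $\Sigma_k$.

\begin{lemma}\label{lem:a}
Every $f\in W\cap\Sigma_k$ has a $(Ck,C^k)$-certificate.
\end{lemma}

\begin{proof}
Write $f=G\cdot G$, where $G$ has entries in $A$ and degree at most $T=Ck$ on $Y$, and take the germs of $G$. They vanish on any component where $f$ does. The third condition follows from Theorem~\ref{thm:BW} and Cauchy's estimates. For real $s$, (\ref{eq:product}) gives
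$$F:=\max_{\Delta_s(1/T)}|f|\asymp\|f\|\prod_{z\in Z}(|s-z|+1/T).$$
Hence $|G|^2=f\leq CF(1+T|t|)^e$ on a fixed real interval around $s$, and Lemma~\ref{lem:bernstein} gives the second condition.
\end{proof}

\begin{lemma}\label{lem:b}
For $D$ large enough, every $f\in W$ with a $(T,R)$-certificate lies in $L(CT,CR^2)$.
\end{lemma}

\begin{proof}
For each $s\in S$ we construct a vector $g_s$ of bounded degree that is congruent modulo $\fc^2$ to $G_s$ at $s$, and to $0$ at the other points of $S$. We let $g'$ be the sum of the $g_s$ over the real $s$, and $g''$ the sum over the others. The first condition for $L$ then holds because $\fc\subseteq A$.

We work on the component $Y_0$ of $s$ and set $g_s=0$ on the other components. If $f=0$ on $Y_0$, then $g_s=0$ will do, so assume otherwise. For $z\neq s$ let $\ell_z(x)=\langle x-z,s-z\rangle/|s-z|^2$, where the Hermitian product is linear in its first argument. Then
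$$|\ell_z(x)|\leq\frac{|x-z|}{|s-z|},\qquad|\ell_z(x)-1|\leq\frac{|x-s|}{|s-z|}.$$
Put $a=\prod_{s'\in S\setminus\{s\}}\ell_{s'}^M$.

Suppose $s$ is real. Among the radii $8^{-j}/T$, $0\leq j\leq e$, choose $r$ so that no $z\in Z$ has $r/2<|z-s|<4r$. This splits $Z$ into near and far zeros. Put
$$P=\prod_{\textrm{near}}\frac{t-t(z)}{r},\qquad b=\prod_{\textrm{far}}\ell_z,\qquad F=\max_{\Delta_s(1/T)}|f|.$$
The polynomials $a,b,P$ are real. On $\Delta_s(r)$ we have $|ab|\asymp1$, and $|f|\asymp F|P|$ by (\ref{eq:product}). Let $q(t)$ be the remainder of $G_s/(ab)$ on division by $t^{2N}P$, and put $g_s=abq$. The roots of $t^{2N}P$ lie in $|t|\leq r/2$. So Hermite's integral formula and the maximum principle give, on $\Delta_s(r)$,
$$|q|\leq C\sqrt F,\qquad|g_s-G_s|\leq C\sqrt F\,|t/r|^{2N}|P|.$$
At real points of this disc $|G_s|=\sqrt f$ and $\sqrt F|P|\leq C\sqrt f$. Thus $|g_s|\leq\sqrt f\,(1+C(T\delta)^{2N})$ there.

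At a real point $x$ outside the disc we have $|x-s|\geq r$, and (\ref{eq:product}) gives $f\geq cF|b|$. Moreover $|b|\leq C(T|x-s|)^e$, and $|q|\leq C\sqrt F(T|x-s|)^{2N+e}$ because $\deg q<2N+e$. Therefore
$$|g_s|\leq C\sqrt f\,|a|\,(T|x-s|)^{2N+2e}\leq C\sqrt f\,(T\delta)^{2N+2e}.$$
Summing over the real $s$ gives $|g'|\leq\sqrt f\,(1+C(T\delta)^{2N}(1+T\delta)^{2e})$. For $D\geq N+2e$ this is the required bound on $g'$, with $CT$ in place of $T$.

Suppose $s$ is not real. Let $b$ be the product of the $\ell_z$ over those $z\in Z$ whose distance from $Y(\RR)$ is at most half that of $s$. By (\ref{eq:product}), $|b|\leq Cf/\|f\|$ on $Y_0(\RR)$. Let $q$ be the Taylor polynomial of $G_s/(ab)$ of degree $M-1$. Its coefficients are at most $CR\|f\|^{1/2}$. So $g_s=abq$ satisfies $|g_s|\leq CRu^N\sqrt f$ on $Y(\RR)$. At $\bar s$ we use the conjugate vector, which makes $g''$ real.
\end{proof}

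\begin{lemma}\label{lem:c}
$L(T,R)\subseteq\Sigma_k$ whenever $k\geq C(T+\log R)$.
\end{lemma}

\begin{proof}
Call an element \emph{good} if it is a sum of squares of elements of $\fc$ of degree $O(T+\log R)$. If $h\in\fc^2$ has bounded degree and is nonnegative on $Y(\RR)$, then $h$ is good. Indeed, Theorem~\ref{thm:smooth} applies to $h/v^2$, and the elements being squared must vanish to order $N$ at the real points of $S$. Such an $h$ stays good when multiplied by a polynomial of degree $O(T+\log R)$ in $u$ that is nonnegative on $[0,1]$, or in $v$ that is nonnegative on $[v_0,1]$. This follows from the Markov--Luk\'acs theorem and Theorem~\ref{thm:smooth}.

Let $f\in L(T,R)$. Put $h'=wf-g'\cdot g'$ and $h=wf-g\cdot g$. Then $h$, $v^2h'$ and $v^2g''\cdot g''$ lie in $\fc^2$. On $Y(\RR)$ we have $h'\geq0$ and $h\geq-R'u^Nf$ for some $R'\leq CT^CR$. Let $\psi=(1-v^2)^j$, with $j=O(\log T+\log R)$ so large that $R'\psi\leq1$ for $v\in[v_0,1]$. For $\hat g=g'+\psi g''$ one checks that
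\begin{align*}
(w+u^N)f-\hat g\cdot\hat g={}&(1-\psi)h'+\psi(h+R'u^Nf)\\
&+(1-R'\psi)u^Nf+\psi(1-\psi)\,g''\cdot g''.
\end{align*}
Since $v^2$ divides $1-\psi$, all four terms on the right are good.

The Fej\'er kernel $\phi(\sin^2\vartheta)=(\sin\nu\vartheta)^2/(\nu\sin\vartheta)^2$, with $\nu=\lceil\pi T\rceil$, is a polynomial $\phi(u)$ of degree $O(T)$. It has $\phi(0)=1$ and $0\leq\phi\leq(1+z)^{-1}$ on $[0,1]$, where $z=T^2u$. Put $\chi=(1-(1-\phi)^N)^p$. Then $\chi\equiv1$ mod $u^N$, and on $[0,1]$
$$0\leq\chi\leq\Big(1-\frac{z^N}{(1+z)^N}\Big)^p,\qquad w+u^N\leq1+2z^N(1+z)^D.$$
The logarithms of both bounds have order $z^N$ at $0$ and order $\log z$ at infinity. So a fixed $p$ gives $\chi^2(w+u^N)\leq1$ on $[0,1]$. Now
$$f=\chi\hat g\cdot\chi\hat g+\chi^2\big((w+u^N)f-\hat g\cdot\hat g\big)+\frac{1-\chi^2(w+u^N)}{u^N}\,u^Nf.$$
The last two terms are good. The entries of $\chi\hat g$ are congruent to those of $g$ modulo $\fc$, so they lie in $A$.
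\end{proof}

\subsection{The order of convergence}

\begin{theorem}\label{thm:curves}
Let $I$ be the ideal of a compact curve. Exactly one of the following holds:
\begin{enumerate}
\item $d_k(I)=0$ for all large $k$;
\item $d_k(I)=e^{-\Theta(k)}$;
\item $d_k(I)\asymp k^{-\alpha}$ for a rational number $\alpha\geq2$.
\end{enumerate}
The same is true of $\ve_k(f)$ for every polynomial $f$.
\end{theorem}

\begin{proof}
Both quantities have the form $E_k=\sup_{f\in\mathcal F}\ve_k(f)$ for a bounded semialgebraic subset $\mathcal F$ of some $W$. The function
$$E(T,R)=\sup_{f\in\mathcal F}\ \inf\{\ve\geq0:f-f^*+\ve\in L(T,R)\}$$
is semialgebraic and nonincreasing in each variable. By Lemmas~\ref{lem:a}, \ref{lem:b} and \ref{lem:c}, for large $k$,
$$E(Ck,e^{Ck})\leq E_k\leq E(ck,e^{ck}).$$
In particular $E$ is finite on some region $T\geq T_0$, $R\geq T^j$. Expand it in a Puiseux series in $1/R$, and expand the leading coefficient in $1/T$. After increasing $T_0$ and $j$, we find that on this region either $E=0$ or $E\asymp T^{-\alpha}R^{-\beta}$, with $\alpha,\beta$ rational and $\beta\geq0$. The cases $E=0$, $\beta>0$ and $\beta=0$ give the three alternatives.

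To see that $\alpha\geq2$, let $F=f-f^*+\ve$ with $0<\ve\leq1/2$. For $s\in S$ take
\begin{equation}\label{eq:sqrt}
G_s=(\sqrt F,\,0)\qquad\textrm{or}\qquad G_s=\tfrac12\big(F+1,\,\pm i(F-1)\big),
\end{equation}
according as the point of $X$ below $s$ is real or not. The sign depends only on that point and is reversed by conjugation. These are power series in $F$ that depend only on the point of $X$. So the first condition for a certificate holds by the Chinese remainder theorem, and the third holds with $R=\ve^{-C}$. On a real branch, $f-f^*$ is nonnegative with bounded second derivative, so $|F'(0)|\leq C\sqrt{F(0)}$. Hence $|F(t)-F(0)|\leq F(0)/2$ for $|t|\leq c\sqrt\ve$, and the second condition holds with $T=C\ve^{-1/2}$. Lemmas~\ref{lem:b} and \ref{lem:c} give $E_k=O(k^{-2})$.
\end{proof}

The rate can often be read from a picture. The \emph{multiplicity} of a branch at $\pp$ is the least order of vanishing of the $x_i-p_i$ on it.

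\begin{corollary}\label{cor:geometric}
Let the compact curve $X$ be irreducible and not contained in a hyperplane. Let $B$ be the set of its singular points on the boundary of $\conv(V)$.
\begin{enumerate}
\item If $B$ is empty, then $d_k(I)=0$ for large $k$. For plane curves the converse holds.
\item If no point of $B$ has a real branch, then $d_k(I)=O(e^{-ck})$.
\item Otherwise $d_k(I)=O(k^{-m})$, where $m$ is the least multiplicity of a real branch at a point of $B$. If one such branch of multiplicity $m$ is transverse to a supporting hyperplane at its point, then $d_k(I)\asymp k^{-m}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use (\ref{eq:sqrt}) for $f=\mathbf a\cdot\xx$ with $|\mathbf a|=1$. Now $\|F\|\geq c$, and $F\geq c$ at the real singular points outside $B$. In the first case we can take $\ve=0$ with $T$ and $R$ bounded. In the second, $T$ is bounded and $R=\ve^{-C}$. In the third, $F(t)-F(0)=O(|t|^m)$ on the real branches at $B$, so $T=C\ve^{-1/m}$ suffices. This proves the upper bounds. The converse for plane curves is the convex-singularity theorem of \cite{GT,GN}, since the tangent space at a singular point is the whole plane.

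For the lower bound, the hyperplane gives a linear $f$ with $f^*=0$ and $f=t^m+\cdots$ on the branch. Let $f+\ve=G\cdot G$ with $\deg G\leq k$. On the branch $G=G_0+G_mt^m+\cdots$, so $|G_0|^2=\ve$ and $2G_0\cdot G_m=1$. The proof of Lemma~\ref{lem:a} gives $|G_m|^2\leq Ck^{2m}(\ve+k^{-m})$. Hence $\ve k^m(\ve k^m+1)\geq c$.
\end{proof}

In dimension two or more we do not know whether $d_k(I)$ obeys the same gap as each single direction, since the constants in Theorem~\ref{thm:gap} depend on $f$. We also do not know whether the polynomial case is then always an exact power law, or whether infinitely many minimizers allow convergence that is superexponential without being finite.

\section{Examples and Applications}

\subsection{Plane curves}

\begin{example}
The quartic $x^4-x^3+y^2=0$ is the example of infinite convergence in \cite{GT}. Its cusp has multiplicity two and is transverse to the supporting line $x=0$. By Corollary~\ref{cor:geometric}, $d_k(I)\asymp k^{-2}$.

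The quartic $y^2=x^2(x-1)(2-x)$ also has a singular point on the boundary of its convex hull, so convergence is again infinite. But this point is isolated in $V$, and therefore $d_k(I)=e^{-\Theta(k)}$.

The cusp of the cardioid studied in \cite{GT} is interior to the convex hull, so there the convergence is finite.
\end{example}

\begin{example}
The exponent need not be an integer. On the curve $y^2=x^{15}(1-x)$, the polynomial $f=x^8+xy$ has minimum zero, and we claim that
$$\ve_k(f)\asymp k^{-56/3}.$$
The normalization is the circle $t^2=x(1-x)$, with $y=x^7t$. We take $v=1$, so $S$ is a single real point.

For the upper bound let $\lambda=k^{-7}$ and $\ve=2\lambda^{8/3}$. Then
$$f+\ve=\Big(\lambda x+\frac{y}{2\lambda}\Big)^2+x^8\Big(\frac12-\frac{x^7(1-x)}{4\lambda^2}\Big)+\Big(\frac{x^8}{2}-\lambda^2x^2+\ve\Big).$$
The middle term is the square of a power series in $x$ that converges for $|t|\leq c/k$. The last is nonnegative on $\RR$, so it is a sum of two squares of quartics in $x$. All the functions being squared are $O(k^{-8})$ for $|t|\leq c/k$. This is a $(Ck,1)$-certificate, so $f+\ve\in\Sigma_{Ck}$.

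For the lower bound, let $f+\ve=G\cdot G$ with $\deg G\leq k$. We may assume that $\eta=\ve^{1/8}\leq ck^{-2}$. Write $G=a(x)+yb(x)$. Then $2a\cdot b=x$, and $|a|^2\leq x^8+\ve$ on $[0,1]$. The even and odd parts of $G$ in $t$ are $a$ and $yb$. So the bound from Lemma~\ref{lem:a} gives $|a|\leq Ck^{-8}$ and $|b|\leq Ck^7$ for $|x|\leq ck^{-2}$. Thus $a$ differs from its cubic Taylor polynomial by $O(x^4)$, and this polynomial is $O(\eta^4)$ on $[0,\eta]$. It follows that the Taylor coefficients satisfy $|a_0|\leq C\eta^4$, $|a_1|\leq C\eta^3$, $|b_0|\leq Ck^7$ and $|b_1|\leq Ck^9$. Hence $1=2(a_0\cdot b_1+a_1\cdot b_0)\leq C\eta^3k^7$, which says that $\ve\geq ck^{-56/3}$.
\end{example}

\subsection{Smooth varieties}

On a smooth variety, Theorem~\ref{thm:gap} gives fast convergence under much less than the usual second order conditions. The minimizers may be degenerate and may form a singular set.

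\begin{corollary}
Let $V$ be a compact analytic submanifold of $\RR^n$. If the Hessian of $f|_V$ has corank at most two at every minimizer, then $\ve_k(f)=O(e^{-ck})$.
\end{corollary}

\begin{proof}
Where $f>f^*$, the function $f-f^*$ is an analytic square. At a minimizer, the splitting lemma writes it as a sum of squares of local coordinates plus a nonnegative analytic germ in at most two further coordinates. Such a germ is a sum of two squares \cite{BoRi}.
\end{proof}

\begin{example}
Corank three is too much. Let $q$ be a positive definite ternary sextic form that is not sos, and let $I=\langle q(x_1,x_2,x_3)+x_4^2-x_4\rangle$. This defines a smooth compact hypersurface in $\RR^4$. Near the origin, $x_4=q+(\textrm{higher order terms})$ on it. The lowest order form of a sum of squares of power series is sos, so $x_4$ is not locally sos. This argument is familiar from \cite{Sch00} as an obstruction to exact representations. Theorem~\ref{thm:gap} turns it into the rate $d_k(I)=k^{-\Theta(1)}$, for a hypersurface of the kind asked about in \cite[Sect.~4]{GT}.
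\end{example}

\subsection{Lasserre's hierarchy}

Consider a compact nonempty set $K=\{g_1\geq0,\ldots,g_s\geq0\}$, with all $g_j\neq0$. If products of the $g_j$ are allowed as multipliers, the hierarchy for $K$ agrees, up to a constant factor in the degree, with that of the ideal $\langle z_j^2-g_j\rangle$. One passes back by averaging over the signs of the $z_j$. So the gap holds for it with no assumption on $K$.

The usual hierarchy \cite{Las} uses instead the cones
$$Q_k=\{\sigma_0+\sigma_1g_1+\cdots+\sigma_sg_s\,:\,\sigma_j\textrm{ sos of degree at most }2k\}.$$
It is \emph{Archimedean} if $R-|\xx|^2\in Q_k$ for some $R$ and $k$. In the next statement, $f^*$ is the minimum over $K$, and $\ve_k(f)$ is defined with $Q_k$ in place of $\Sigma_k$.

\begin{theorem}
Suppose the hierarchy is Archimedean and $K$ is the closure of its interior. If at every $\pp\in K$ we can write $f-f^*=\sigma_0+\sum\sigma_jg_j$ with sums of squares $\sigma_j\in\RR\{\xx-\pp\}$, then $\ve_k(f)=O(e^{-ck})$. Otherwise $\ve_k(f)=k^{-\Theta(1)}$.
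\end{theorem}

\begin{proof}
Let $f^*=0$ and $g_0=1$. In the first case the analogue of (\ref{eq:local}), with right side $\sum_j\sigma_jg_j$, holds at $\yy\in K$ by hypothesis. At $\yy\notin K$ some $g_j$ is negative, so $-1$ is $g_j$ times an analytic square, and we use $4F=(F+1)^2-(F-1)^2$ for $F=f+\ve$. The rest of the proof of Proposition~\ref{prop:fast} multiplies only by sums of squares. It needs only that $1-x_i^2$ and $C-f^2$ lie in some $Q_k$, which holds after scaling by the Archimedean property. So it applies as written.

In the second case the upper bound is proved in \cite{BM}. The proof of Lemma~\ref{lem:closed}, with one Gram matrix for each $j$, gives $\pp$ and $N$ such that $f$ has no representation $\sum\sigma_jg_j$ modulo $\fm^N$. Suppose $f+\ve=\sum_jg_j\,G^{(j)}\cdot G^{(j)}$, with $\ve\leq1$ and $\deg G^{(j)}\leq k$. Then $|g_jG^{(j)}|\leq C$ on $K$. A compact semialgebraic set that is the closure of its interior satisfies the Markov inequality $\max_K|\nabla g|\leq C(\deg g)^C\max_K|g|$, see \cite{PaPl}. So each Taylor coefficient of $g_jG^{(j)}$ at $\pp$ is polynomially bounded in $k$. The $N$-jet of $G^{(j)}$ is a linear function of a fixed higher jet of $g_jG^{(j)}$, and is therefore $O(k^C)$. The distance argument of Lemma~\ref{lem:jet}, applied to tuples of Gram matrices, gives $\ve\geq ck^{-C}$.
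\end{proof}

\end{document}
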